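# How far algorithmic equivariance separates group convolutional from fully connected networks on Boolean inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiani and Nguyen used the symmetry of gradient descent to prove an $O(1)$ versus $\Omega(n)$ sample complexity gap between group convolutional networks (G-CNNs) and fully connected networks (FCNs) on inputs of $n$ bits. They asked whether the gap can be made quadratic or larger. We show that what such arguments can prove depends on the order of the quantifiers. For every noiseless Boolean task, some orthogonally equivariant algorithm, tailored to the task and possibly inefficient, reaches error $\varepsilon$ with $O(n\log n/\varepsilon)$ samples. This is tight, so the known quadratic lower bound for a single Gaussian task has no Boolean analogue. If the algorithms are fixed first, a nearly quadratic gap does hold. For groups of even order, we give a target that a G-CNN learns from $O(1)$ samples, while any $2^{cn^2/\log n}$ orthogonally equivariant algorithms need $\Omega(n^2/\log n)$ samples on one common Boolean distribution. No fixed Boolean target forces more than $O(n^2)$ samples on all such algorithms, or more than $O(n\log^2 n)$ when the input distribution is group invariant.

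## 1 Introduction

An FCN trained by gradient descent from Gaussian weights behaves identically in every orthonormal basis. Ng [2] turned this fact into linear lower bounds on sample complexity. Li, Zhang and Arora [3] found a single task with Gaussian inputs on which every algorithm with this symmetry needs $\Omega(n^2)$ samples, while a convolutional network needs $O(1)$. Later work used the method to separate the effects of locality and weight sharing, again on continuous inputs [4, 5].

Kiani and Nguyen [1] considered Boolean inputs indexed by a group $G$ of order $n$. They proved an $\Omega(n)$ bound for the coset equality function, observed quadratic growth in experiments, and asked for functions with larger gaps. We know of no nearly quadratic sample bound on Boolean inputs that covers general orthogonally equivariant algorithms. Other strong separations concern particular kernels [6], the running time of noisy gradient descent [7], or particular training dynamics [8].

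We determine the reach of the method on Boolean inputs. The table gives the number of samples that the best orthogonally equivariant algorithm needs for error $\varepsilon$ on the hardest noiseless problem of each kind. The algorithm may always depend on the target.

| Input distribution | Lower bound | Upper bound |
|---|---|---|
| Fixed before the algorithm | $\Omega(n\log n/\varepsilon)$ | $O(n\log n/\varepsilon)$ |
| Unknown and $G$-invariant | $\Omega(n\log n/\varepsilon)$ | $O(n\log^2(n/\varepsilon)/\varepsilon)$ |
| Unknown and arbitrary | $\Omega(n^2/(\varepsilon\log n))$ | $O(n^2/\varepsilon)$ |

The lower bounds hold for all large groups of even order and all small $\varepsilon$. They use one target, which a G-CNN learns from a number of samples independent of $n$.

The main result is the upper bound in the first row. It would be immediate for permutation equivariance, since there are only $n!$ permutations. Rotations can hide far more, as the last row shows. We prove that, for any fixed distribution, they hide only $O(n\log n)$ bits once $O(n\log n)$ sample points are set aside. The proof also covers noisy labels and bounded integer inputs.

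## 2 Notation and problem setting

Logarithms and the Shannon entropy $\operatorname{Ent}$ are in base 2. Let $n=|G|\ge2$. The group acts on $\mathbb R^G$ by $(\mathbb T_g\boldsymbol x)_u=\boldsymbol x_{gu}$. A distribution or a set is *$G$-invariant* if every $\mathbb T_g$ preserves it.

A *task* is a distribution $P$ of pairs $(\boldsymbol x,y)$ with $y\in\{\pm1\}$. It is *noiseless* if $y=f(\boldsymbol x)$, and we then write $P=(\mu,f)$, where $\mu$ is the law of $\boldsymbol x$. We write $\operatorname{err}_m(\mathcal A,P)$ for the probability that algorithm $\mathcal A$ misclassifies a fresh example after training on $m$ independent examples.

**Definition 2.1 (Orthogonal equivariance).** An algorithm $\mathcal A$ is orthogonally equivariant if, for every dataset, test point $\boldsymbol x$ and orthogonal matrix $\boldsymbol U$,

$$\mathcal A\big(\{(\boldsymbol U\boldsymbol x_i,y_i)\}_{i=1}^m\big)(\boldsymbol U\boldsymbol x)\overset{d}{=}\mathcal A\big(\{(\boldsymbol x_i,y_i)\}_{i=1}^m\big)(\boldsymbol x).$$

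Two sequences of vectors differ by an orthogonal map exactly when they have the same Gram matrix. The definition therefore says that the law of the prediction depends only on the training labels and the Gram matrix of $(\boldsymbol x_1,\dots,\boldsymbol x_m,\boldsymbol x)$. It implies permutation equivariance.

**Target function** Let $H\le G$ with $|H|\ge2$, and put $d=|G/H|$. The *coset majority* function $f_{\rm maj}$ equals $+1$ when $\boldsymbol x\in\{\pm1\}^G$ is constant on at least $d/2$ left cosets of $H$, and $-1$ otherwise. It is invariant under $G$. Coset equality [1] requires constancy on all $d$ cosets.

**Inputs** Fix a representative of each coset. For $\boldsymbol a,\boldsymbol b\in\{\pm1\}^d$, let $[\boldsymbol a,\boldsymbol b]$ equal $a_C$ on the representative of coset $C$ and $b_C$ on the rest of $C$. Then

$$f_{\rm maj}([\boldsymbol a,\boldsymbol b])=+1\iff \boldsymbol a\cdot\boldsymbol b\ge0,\qquad [\boldsymbol a,\boldsymbol b]\cdot[\boldsymbol a',\boldsymbol b']=\boldsymbol a\cdot\boldsymbol a'+(|H|-1)\,\boldsymbol b\cdot\boldsymbol b'. \tag{1}$$

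**G-CNN structure** We keep the single-element filters and the coset minimum pooling of [1], and follow them by average pooling and a linear layer:

$$\mathrm{NN}_G(\boldsymbol x)=\beta+\sum_{j=1}^q \frac{v_j}{d}\sum_{C\in G/H}\min_{u\in C}\operatorname{ReLU}(w_j\boldsymbol x_u).$$

**FCN structure** Any depth and width are allowed. Suppose the first layer has i.i.d. centered Gaussian weights, independent of the other parameters. Then training by (stochastic) gradient descent, with or without momentum and $\ell_2$ regularization, is orthogonally equivariant [2, 3]. Adam and AdaGrad are only permutation equivariant.

## 3 Main results

Sections 3.1 and 3.2 prove the separations. Sections 3.3 and 3.4 bound every separation that follows from orthogonal equivariance alone.

### 3.1 G-CNN learns coset majority with $O(1)$ samples

**Theorem 3.1.** *Draw $q\ge1+\log(1/\delta)$ filter weights independently from the standard Gaussian. For every input distribution, the following holds with probability at least $1-2\delta$, given $O(\varepsilon^{-1}\log(1/\varepsilon\delta))$ examples labeled by $f_{\rm maj}$. Some choice of the last layer fits the data, and every such choice has test error at most $\varepsilon$.*

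*Proof.* Let $s_\pm(\boldsymbol x)$ be the fraction of cosets on which $\boldsymbol x$ is identically $\pm1$. After pooling, channel $j$ outputs $|w_j|s_+$ if $w_j>0$ and $|w_j|s_-$ if $w_j<0$. The classifiers are therefore half-planes in $(s_+,s_-)$, a class of VC dimension at most 3.

Both signs occur among the filters with probability $1-2^{1-q}\ge1-\delta$. The last layer can then compute $s_++s_--\frac12+\frac1{4d}$, whose sign is $f_{\rm maj}$. The realizable VC bound [17] completes the proof. □

### 3.2 FCN requires $\Omega(n^2/\log n)$ samples for subgroups of bounded order

We begin with a counting lemma in the style of Benedek and Itai [9]. Unlike the version used in [3], it lets the inputs reveal part of the hidden parameter.

Let $Q$ be a distribution on a finite set $Z$. For each $\omega$ in a finite set $\Omega$, let $\boldsymbol x_\omega:Z\to\{\pm1\}^G$ be a map. Its *kernel* is the function $(z,z')\mapsto\boldsymbol x_\omega(z)\cdot\boldsymbol x_\omega(z')$. A rule that predicts $+1$ with probability $\phi(z)$ has error

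$$e(\phi,\omega)=\mathbb E_{z\sim Q}\big|\phi(z)-\mathbf 1[f_{\rm maj}(\boldsymbol x_\omega(z))=1]\big|.$$

**Lemma 3.2.** *Suppose there are at most $\Gamma$ distinct kernels, and every $\phi:Z\to[0,1]$ has $e(\phi,\omega)\le\eta$ for at most a fraction $\rho$ of the $\omega$. Let $\mathcal A$ be orthogonally equivariant.*

*(a) Fix $z_1,\dots,z_m$ taking at most $s$ distinct values, and train $\mathcal A$ on the correctly labeled points $\boldsymbol x_\omega(z_i)$. The resulting rule has error at most $\eta$ for at most a fraction $\Gamma2^s\rho$ of the $\omega$.*

*(b) Suppose $\Gamma2^s\rho\le\frac12$ and $\alpha=8\varepsilon/\eta\le1$. Fix $z_0\in Z$, and let $\mu_\omega$ be the image of $(1-\alpha)\delta_{z_0}+\alpha Q$ under $\boldsymbol x_\omega$. If $m\le(s-1)/(2\alpha)$, the average of $\operatorname{err}_m(\mathcal A,(\mu_\omega,f_{\rm maj}))$ over $\omega$ is at least $2\varepsilon$.*

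*Proof.* By equivariance, the kernel and the training labels determine the trained rule as a function on $Z$. At most $\Gamma2^s$ rules occur, and a union bound gives (a).

For (b), Markov's inequality shows that with probability at least $\frac12$, at most $s-1$ training points come from $Q$. By (a), at least half of the $\omega$ then have error above $\eta$ on $Q$. The test point comes from $Q$ with probability $\alpha$, so the average error is at least $\alpha\eta/4=2\varepsilon$. □

The hard distributions hide a dictionary $\omega=(\boldsymbol b_1,\dots,\boldsymbol b_k)\in\{\pm1\}^{kd}$. Let $Q$ be uniform on $Z=\{\pm1\}^d\times[k]$, and put

$$\boldsymbol x_\omega(\boldsymbol a,j)=[\boldsymbol a,\boldsymbol b_j]. \tag{2}$$

The dictionary has $kd$ bits. Each input contains a whole word of it, but an equivariant learner sees only the inner products between words. These carry $O(k^2\log d)$ bits.

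**Lemma 3.3.** *Let $0<\gamma<\frac14$, $\kappa=(\gamma/6)^4$ and $d\ge\gamma^{-2}$. For the maps (2), every $\phi$ has $e(\phi,\omega)\le\frac12-\gamma$ for at most a fraction $2e^{-\kappa kd}$ of the dictionaries.*

*Proof.* A sum of $r$ independent signs has no atom larger than $r^{-1/2}$. The dictionaries $\omega$ and $-\omega$ give opposite labels unless $\boldsymbol a\cdot\boldsymbol b_j=0$. Hence $e(\phi,\omega)+e(\phi,-\omega)\ge1-\gamma$, and the set

$$E=\{\omega:e(\phi,\omega)\ge(1-\gamma)/2\}$$

contains at least half of the dictionaries.

Suppose $\boldsymbol b$ and $\boldsymbol b'$ differ in $r$ places. Write

$$\boldsymbol a\cdot\boldsymbol b=S_0+S_1,\qquad \boldsymbol a\cdot\boldsymbol b'=S_0-S_1, \tag{3}$$

where $S_0$ and $S_1$ are independent sums of $d-r$ and $r$ signs. The labels differ only if $|S_0|\le|S_1|$. For $1\le r\le d/2$, this has probability at most

$$\frac{\mathbb E|S_1|+1}{\sqrt{d-r}}\le3\sqrt{r/d}.$$

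The bound $3\sqrt{r/d}$ on the disagreement probability is trivial for all other $r$. By concavity, dictionaries at Hamming distance $tkd$ satisfy $|e(\phi,\omega)-e(\phi,\omega')|\le3\sqrt t$.

A dictionary with $e(\phi,\omega)\le\frac12-\gamma$ is thus at distance at least $(\gamma/6)^2kd$ from $E$. For a subset of $\{\pm1\}^D$ of density at least $\frac12$, the fraction of points at distance at least $tD$ from it is at most $2e^{-t^2D}$ [18, Proposition 2.1.1]. Apply this with $D=kd$. □

**Theorem 3.4.** *For each $0<\gamma<\frac14$ there is $c>0$ such that the following hold for all sufficiently large $d$.*

*(a) For every family of at most $2^{cd^2/\log d}$ orthogonally equivariant algorithms, there is one distribution $\mu$ on $\{\pm1\}^G$ such that*

$$\operatorname{err}_m(\mathcal A,(\mu,f_{\rm maj}))\ge\tfrac12-2\gamma$$

*for every $\mathcal A$ in the family and every $m\le cd^2/\log d$.*

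*(b) For every orthogonally equivariant $\mathcal A$, every $\varepsilon\le c$ and every $m\le cd^2/(\varepsilon\log d)$, some distribution $\mu$ on $\{\pm1\}^G$ has $\operatorname{err}_m(\mathcal A,(\mu,f_{\rm maj}))>\varepsilon$.*

*Proof.* Use (2) with $k=\lfloor\kappa d/(4\ln(d+1))\rfloor$, and put $s=\lfloor\kappa kd/4\rfloor$. By (1), the number of kernels is

$$\Gamma\le(d+1)^{k^2}\le e^{\kappa kd/4}.$$

With $\eta=\frac12-\gamma$, Lemma 3.3 gives $\Gamma2^s\rho\le2e^{-\kappa kd/2}$. Lemma 3.2(b) now proves (b).

For (a), fix $\mathcal A$ and $m\le s$. Average Lemma 3.2(a) over $z_1,\dots,z_m\sim Q$ and apply Markov's inequality. For all but a fraction $(2/\gamma)e^{-\kappa kd/2}$ of the dictionaries, the trained rule has error above $\eta$ with probability at least $1-\gamma$. Its expected error is then at least $\frac12-2\gamma$.

A union bound over $e^{\kappa kd/4}$ algorithms and $s+1$ sample sizes excludes only an $o(1)$ fraction of the dictionaries. Take any remaining $\omega$, and let $\mu$ be the image of $Q$ under $\boldsymbol x_\omega$. □

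When $|H|$ is bounded, $d=\Theta(n)$. The family in (a) can then contain every orthogonally equivariant FCN training procedure whose architecture and hyperparameters take $o(n^2/\log n)$ bits to describe in a fixed language. So hyperparameter tuning within this budget does not escape the bound.

A smaller bound holds against all equivariant algorithms at once. It follows from a standard packing argument, and we include it to match Section 3.3.

**Proposition 3.5.** *There is $c>0$ with the following property. Let $|H|=2$, let $n$ be large and let $\varepsilon\le c$. There is a $G$-invariant distribution $\mu$ on which every permutation equivariant algorithm needs more than $cn\log n/\varepsilon$ samples to learn $f_{\rm maj}$ to error $\varepsilon$.*

*Proof.* Let $Q$ be uniform on pairs $(\boldsymbol a,\boldsymbol b)$, and let $z_0$ be the all-ones pair. For a permutation $\pi$ of $[d]$, put $\boldsymbol x_\pi(\boldsymbol a,\boldsymbol b)=[\boldsymbol a,\boldsymbol b\circ\pi]$. These maps differ by coordinate permutations, so the proof of Lemma 3.2 applies to permutation equivariant algorithms with $\Gamma=1$. All the $\mu_\pi$ are the same mixture of the uniform distribution and the all-ones point.

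Suppose $\pi$ and $\pi'$ differ in at least $d/2$ places. The distance $r$ between $\boldsymbol b\circ\pi$ and $\boldsymbol b\circ\pi'$ has mean at least $d/4$. Hence $r\ge d/8$ with probability at least $\frac18$. Condition on such a $\boldsymbol b$ and decompose as in (3).

Chebyshev's inequality gives $\mathbb P[|S_0|\le2\sqrt d]\ge\frac34$. The central limit theorem bounds $\mathbb P[|S_1|>2\sqrt d]$ below by a positive constant. When both events occur, the labels differ. So the two labelings disagree with probability greater than $2\eta$, for an absolute constant $\eta>0$.

It follows that any two permutations with $e(\phi,\pi)\le\eta$ differ in fewer than $d/2$ places. We may therefore take

$$\rho=2^dd^{d/2}/d!\le(2e)^dd^{-d/2}.$$

Apply Lemma 3.2(b) with $s=\lfloor\frac d3\log d\rfloor$. □

### 3.3 Every fixed Boolean task has an equivariant learner using $O(n\log n)$ samples

Let $\mathcal X\subset\mathbb Z^n$ be a set of vectors of norm at most $R$, where $R\ge1$, and put

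$$\ell=\lfloor n\log(2R)\rfloor.$$

For the Boolean cube, $R=\sqrt n$. Write $\operatorname{lat}(S)$ for the additive group generated by $S$. A *data lattice* is a group $\operatorname{lat}(S)$ with $S\subseteq\mathcal X$.

The proof has three steps. A Gram matrix nearly determines a sequence once the lattice generated by the sequence is known. After deleting $2\ell$ points, any sample generates its lattice twice over, from disjoint parts. Finally, a lattice that is generated twice over by independent points has low entropy.

The first lemma is the determinant argument used by Helmbold, Sloan and Warmuth [10] to learn integer lattices.

**Lemma 3.6.** *A strictly increasing chain of data lattices has at most $\ell$ steps.*

*Proof.* Extend and refine the chain so that it starts at $\{0\}$ and each step adjoins one point of $\mathcal X$. Give $\{0\}$ covolume 1. Every data lattice has covolume at least 1 in its span, because the squared covolume is the determinant of a positive definite integer matrix.

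At most $n$ steps raise the rank, and each multiplies the covolume by at most $R$. Every other step divides it by an integer that is at least 2. There are thus at most $n\log R$ other steps. □

In particular, every $S\subseteq\mathcal X$ has a subset of at most $\ell$ points that generates $\operatorname{lat}(S)$. Let $h(L)$ be the largest number of steps in a chain of data lattices from $\{0\}$ to $L$. Then $0\le h(L)\le\ell$, and $L\subsetneq L'$ implies $h(L)<h(L')$.

**Lemma 3.7.** *A data lattice $L$ has at most $(2n)!$ linear isometries onto itself. Consequently, at most $(2n)!$ sequences generate $L$ and have a given Gram matrix.*

*Proof.* The isometries form a finite subgroup of $\mathrm{GL}_r(\mathbb Z)$, where $r\le n$ is the rank. By Minkowski's theorem [11], the exponent of a prime $p$ in the order of such a group is at most

$$\sum_{i\ge0}\Big\lfloor\frac{r}{p^i(p-1)}\Big\rfloor\le\sum_{i\ge1}\Big\lfloor\frac{2n}{p^i}\Big\rfloor.$$

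The right side is the exponent of $p$ in $(2n)!$. If two sequences generate $L$ and have the same Gram matrix, the map $\boldsymbol x_i\mapsto\boldsymbol x_i'$ extends to an isometry of $L$ onto itself. □

Fix $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathcal X$, and write $\boldsymbol x_T=(\boldsymbol x_i)_{i\in T}$. Call $T\subseteq[N]$ *doubled* if it can be partitioned into sets $A$ and $B$ with $\operatorname{lat}(\boldsymbol x_A)=\operatorname{lat}(\boldsymbol x_B)$. Empty parts are allowed. The next lemma is an analogue of Lindström's theorem on disjoint families of sets with equal unions [13].

**Lemma 3.8.** *There is a doubled set $T$, called the core, that contains every doubled set. It is determined by the Gram matrix and omits at most $2\ell$ indices.*

*Proof.* Let $T=A\sqcup B$ and $T'=A'\sqcup B'$ be doubled. The points indexed by $A\cup(A'\setminus T)$ generate all of $\boldsymbol x_T$. They therefore generate all of $\boldsymbol x_{A'}$, and hence all of $\boldsymbol x_{T'}$. The same holds for $B\cup(B'\setminus T)$. So $T\cup T'$ is doubled, and the core exists.

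The Gram matrix $\boldsymbol K$ determines all linear relations among the points, since $\sum c_i\boldsymbol x_i=0$ exactly when $\boldsymbol c^\top\boldsymbol K\boldsymbol c=0$. It therefore determines the core.

For the size bound we use the octahedral form of Tucker's lemma [12]. Suppose each ordered pair $(A,B)$ of disjoint subsets of a finite set $I$, not both empty, has a label $\lambda(A,B)\in\{\pm1,\dots,\pm r\}$. Suppose also that:

1. $\lambda(B,A)=-\lambda(A,B)$;
2. $\lambda(A,B)\ne-\lambda(A',B')$ whenever $A\subseteq A'$ and $B\subseteq B'$.

Then $|I|\le r$.

Let $T$ be the core and $I=[N]\setminus T$. For $A\subseteq I$, put $L_A=\operatorname{lat}(\boldsymbol x_{T\cup A})$. Every pair as above has $L_A\ne L_B$, since otherwise $T\cup A\cup B$ would be a larger doubled set. Fix any total order on the data lattices, and define

$$\lambda(A,B)=\pm\big(h(L_A)+h(L_B)\big),$$

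with the plus sign exactly when $L_A$ precedes $L_B$. The absolute value lies between 1 and $2\ell$, and condition 1 holds.

Suppose $A\subseteq A'$ and $B\subseteq B'$, and the two labels have equal absolute value. Strict monotonicity of $h$ forces $L_A=L_{A'}$ and $L_B=L_{B'}$, so the signs agree. Condition 2 holds, and $|I|\le2\ell$. □

Say that a finite or infinite sequence in $\mathcal X$ *$k$-reaches* a lattice $L$ if it has a finite prefix with two properties: at most $k$ terms lie outside $L$, and the remaining terms generate $L$. We count such lattices by an encoding in the manner of Kleitman and Winston [14].

**Lemma 3.9.** *A sequence $k$-reaches at most $2^{\ell+k+1}$ lattices.*

*Proof.* Given $L$, scan the prefix while maintaining a current lattice, initially $\{0\}$. Skip any term that lies in the current lattice. For any other term, write 1 and adjoin the term if it lies in $L$, and write 0 otherwise.

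The scan ends with current lattice $L$. The string has at most $\ell$ ones by Lemma 3.6, and at most $k$ zeros. Replaying the scan until the string is exhausted recovers $L$. There are fewer than $2^{\ell+k+1}$ strings of length at most $\ell+k$. □

**Lemma 3.10.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be i.i.d. from any distribution on $\mathcal X$. Let $T$ be their core and $M=\operatorname{lat}(\boldsymbol x_T)$. Then $\operatorname{Ent}(M)\le8\ell+2$.*

*Proof.* Put $p(L)=\mathbb P[M=L]$. Let $q(L)$ be the probability that an infinite i.i.d. sequence from the same distribution $2\ell$-reaches $L$. Lemma 3.9 gives

$$\sum_Lq(L)\le2^{3\ell+1}.$$

Color each index red or blue by an independent fair coin. Since the core is doubled, it contains two disjoint sets of at most $\ell$ indices that each generate $M$. Given the sample, the first set is entirely red and the second entirely blue with probability at least $4^{-\ell}$. In that case, by Lemma 3.8, the red subsequence and the blue subsequence both $2\ell$-reach $M$.

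Now condition on the coloring instead. The two subsequences are independent, and each is distributed as a prefix of an i.i.d. sequence. Both $2\ell$-reach a given $L$ with probability at most $q(L)^2$. Therefore

$$4^{-\ell}p(L)\le q(L)^2,\qquad\text{and so}\qquad\sum_L\sqrt{p(L)}\le2^{4\ell+1}.$$

Jensen's inequality gives

$$\operatorname{Ent}(M)=2\,\mathbb E\log\frac1{\sqrt{p(M)}}\le2\log\sum_L\sqrt{p(L)}\le8\ell+2.\qquad\square$$

**Theorem 3.11.** *Let $P$ be any task whose inputs are integer vectors of norm at most $R$, where $R\ge1$. Put*

$$\Delta=10\ell+2+\log\big((2n)!\big)=O(n\log(nR)).$$

*There is a deterministic orthogonally equivariant algorithm $\mathcal A_P$ such that, for every $m$,*

$$\operatorname{err}_m(\mathcal A_P,P)\le\operatorname{err}^*(P)+\sqrt{\frac{2\Delta}{m+1}},$$

*where $\operatorname{err}^*(P)$ is the Bayes error. If $P$ is noiseless, then*

$$\operatorname{err}_m(\mathcal A_P,P)\le\frac{\Delta}{2(m+1)}.$$

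*Proof.* Put $N=m+1$, and treat the test example as example $N$. Let $\boldsymbol K$ be the Gram matrix of all $N$ inputs and $\boldsymbol y$ the vector of all $N$ labels. Define

$$\theta(\boldsymbol x)=\mathbb P[y=1\mid\boldsymbol x],\qquad\hat\theta=\mathbb P[y_N=1\mid\boldsymbol K,y_1,\dots,y_m].$$

The algorithm predicts $+1$ if $\hat\theta\ge\frac12$, and $-1$ otherwise. If the conditioning event has probability zero, it predicts $+1$. It uses only the Gram matrix and the training labels, so it is orthogonally equivariant.

The core $T$ is a function of $\boldsymbol K$. Lemmas 3.7 and 3.10 give

$$\operatorname{Ent}(\boldsymbol x_T\mid\boldsymbol K)\le\operatorname{Ent}(M)+\operatorname{Ent}(\boldsymbol x_T\mid\boldsymbol K,M)\le8\ell+2+\log\big((2n)!\big).$$

Given $(\boldsymbol K,\boldsymbol x_T)$, a label with $i\in T$ equals $+1$ with probability $\theta(\boldsymbol x_i)$. The other labels number at most $2\ell$, and each has entropy at most 1. Thus $\operatorname{Ent}(\boldsymbol y\mid\boldsymbol K,\boldsymbol x_T)\le N\operatorname{Ent}(y\mid\boldsymbol x)+2\ell$. Adding the two bounds,

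$$\operatorname{Ent}(\boldsymbol y\mid\boldsymbol K)\le N\operatorname{Ent}(y\mid\boldsymbol x)+\Delta.$$

By the chain rule, the left side is at least $\sum_i\operatorname{Ent}(y_i\mid\boldsymbol K,(y_j)_{j\ne i})$. These $N$ terms are equal by exchangeability, so

$$\operatorname{Ent}(y_N\mid\boldsymbol K,y_1,\dots,y_m)-\operatorname{Ent}(y\mid\boldsymbol x)\le\Delta/N. \tag{4}$$

In the noiseless case, the second term is zero. The error is $\mathbb E\min(\hat\theta,1-\hat\theta)$, which is at most half of the first term. This proves the second claim.

In general, $\mathbb P[y_N=1\mid\boldsymbol x_1,\dots,\boldsymbol x_N,y_1,\dots,y_m]=\theta(\boldsymbol x_N)$. The left side of (4) is therefore the expected relative entropy of a coin of bias $\theta(\boldsymbol x_N)$ with respect to a coin of bias $\hat\theta$.

When the prediction differs from the Bayes prediction, its excess error is $2|\theta(\boldsymbol x_N)-\frac12|\le2|\theta(\boldsymbol x_N)-\hat\theta|$. By the inequalities of Pinsker and Jensen, the last quantity has expectation at most $\sqrt{2\Delta/N}$. □

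Theorem 3.11 and Proposition 3.5 show that the hardest noiseless Boolean task costs $\Theta(n\log n/\varepsilon)$ samples under orthogonal equivariance, for large even $n$ and small $\varepsilon$.

For inputs with $b$-bit integer coordinates, the theorem gives $O(n(b+\log n))$ samples at constant excess error. A single task can therefore force $\Omega(n^2)$ samples on all orthogonally equivariant algorithms only if $b=\Omega(n)$. In particular, the single-task bound of [3] fails once its inputs are clipped and rounded to $o(n)$-bit fixed-point numbers.

### 3.4 Learning when the distribution is unknown

The algorithm $\mathcal A_P$ knows the input distribution, and Theorem 3.4 shows that some such knowledge is necessary. We now show that invariance under $G$ can replace it. Throughout this section, $\mathcal X=\{\pm1\}^G$, a target $f$ is fixed, and $N=m+1$.

The first lemma is the halving algorithm [16].

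**Lemma 3.12.** *Let $\mathcal S\subseteq\mathcal X^N$. Suppose the sequences in $\mathcal S$ with any given Gram matrix have at most $2^\Lambda$ distinct label vectors. There is an orthogonally equivariant algorithm, depending only on $f$ and $\mathcal S$, whose error on every $(\mu,f)$ is at most $\Lambda/N+1-\mu^N(\mathcal S)$.*

*Proof.* Insert the test point into the training sequence at a uniformly random position $j$. List the label vectors of those sequences in $\mathcal S$ that have the observed Gram matrix. Among the vectors that agree with the first $j-1$ labels, predict by majority vote at position $j$. Break ties in favor of $+1$.

The combined sequence is i.i.d. and independent of $j$. If it lies in $\mathcal S$, its true label vector is on the list. As $j$ runs through $[N]$, each wrong vote removes at least half of the surviving vectors. Hence at most $\Lambda$ positions give an error. □

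The next lemma adapts the argument used to sample bases of a matroid [15].

**Lemma 3.13.** *For every $\mu$ and $t>0$, there is a data lattice $L_0$ with $\mu(L_0)\ge1-t\ell$ and the following property. With probability at least $1-\ell e^{-tN}$, those among $N$ independent samples that lie in $L_0$ generate it.*

*Proof.* Let $L_0$ maximize $\mu(L)-th(L)$. Comparison with $\operatorname{lat}(\mathcal X)$ gives $\mu(L_0)\ge1-t\ell$. Comparison with a data lattice $L\subseteq L_0$ gives

$$\mu(L_0\setminus L)\ge t\big(h(L_0)-h(L)\big).$$

Let $L^{(i)}$ be generated by those of the first $i$ samples that lie in $L_0$. Put $D_i=h(L_0)-h(L^{(i)})$. The next sample lowers $D_i$ by at least 1 with conditional probability at least $tD_i$. Hence $\mathbb ED_N\le\ell e^{-tN}$. Since $L^{(N)}\ne L_0$ implies $D_N\ge1$, Markov's inequality finishes the proof. □

**Theorem 3.14.** *Fix any $f:\{\pm1\}^G\to\{\pm1\}$ and $m\ge2$. The following hold with absolute implied constants.*

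*(a) One orthogonally equivariant algorithm has error at most $n^2/(m+1)$ on $(\mu,f)$ for every $\mu$.*

*(b) There is a family of $2^{O(n^2\log n)}$ orthogonally equivariant algorithms such that, for every $\mu$, some member has error $O(n\log^2m/m)$ on $(\mu,f)$.*

*(c) One orthogonally equivariant algorithm has error $O(n\log^2m/m)$ on $(\mu,f)$ for every $G$-invariant $\mu$.*

*Proof.* (a) The Gram matrix identifies a maximal linearly independent subsequence and expresses the other points in terms of it. That subsequence has at most $2^{n^2}$ possible values. Apply Lemma 3.12 with $\mathcal S=\mathcal X^N$.

For (b) and (c) we may assume $N\ge n$, since the bounds are otherwise trivial. Put $t=4\ln N/N$ and $k=\lceil24\ell\ln N\rceil$. Let $\mathcal S_L$ be the set of sequences in which at most $k$ terms lie outside $L$ and the rest generate $L$.

Take $L_0$ from Lemma 3.13. The number of samples outside $L_0$ is binomial with mean at most $k/6$. By Chernoff's bound, it exceeds $k$ with probability at most $2^{-k}\le1/N$. The samples inside $L_0$ fail to generate it with probability at most $\ell N^{-4}\le N^{-2}$.

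Next fix a Gram matrix, and a reference sequence $\boldsymbol z\in\mathcal X^N$ that realizes it. If $\boldsymbol x\in\mathcal S_L$ has this Gram matrix, put $T=\{i:\boldsymbol x_i\in L\}$ and $L'=\operatorname{lat}(\boldsymbol z_T)$. The two sequences satisfy the same linear relations. Hence $T=\{i:\boldsymbol z_i\in L'\}$, and $\boldsymbol z$ $k$-reaches $L'$. By Lemma 3.9, there are at most $2^{\ell+k+1}$ possible sets $T$, even as $L$ varies. For each, the labels outside $T$ have at most $2^k$ values.

(b) Given $L$ and $T$, Lemma 3.7 leaves at most $(2n)!$ choices of $\boldsymbol x_T$. So Lemma 3.12 applies to $\mathcal S_L$ with

$$\Lambda=\ell+2k+1+\log\big((2n)!\big)=O(n\log^2N).$$

Take one algorithm for each data lattice. There are at most $(2^n+1)^\ell$ of these, and the one for $L_0$ has error at most $(\Lambda+2)/N$.

(c) Let $\mathcal S$ be the union of $\mathcal S_L$ over all $G$-invariant data lattices $L$. Suppose $\mu$ is invariant. Each translate $\mathbb T_gL_0$ is then generated by the samples inside it, except with probability $N^{-2}$. The sum $\sum_g\mathbb T_gL_0$ is an invariant data lattice containing $L_0$. A union bound over $g$ gives $\mu^N(\mathcal S)\ge1-2/N$.

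It remains to count the choices of $\boldsymbol x_T$ for a given Gram matrix and a given $T$, without knowing $L$. The assignment $\boldsymbol z_i\mapsto\boldsymbol x_i$ extends to an isometry $\psi$ from $L'$ onto $L$. Since $L$ is invariant, each

$$\sigma_g=\psi^{-1}\mathbb T_g\psi$$

is an isometry of $L'$ onto itself. The family $(\sigma_g)$ is determined by its values on a generating set of $G$, and $G$ has one of size at most $\log n$. By Lemma 3.7, there are at most $((2n)!)^{\log n}$ such families.

Let $\chi(\boldsymbol v)$ be the coordinate of $\psi(\boldsymbol v)$ at the identity of $G$. This linear functional takes values $\pm1$ on a maximal linearly independent subsequence of $\boldsymbol z_T$. It therefore has at most $2^n$ possibilities. Together, $(\sigma_g)$ and $\chi$ determine every coordinate of $\boldsymbol x_T$, because

$$(\boldsymbol x_i)_g=\chi(\sigma_g\boldsymbol z_i).$$

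Lemma 3.12 now applies with

$$\Lambda=\ell+2k+1+n+\log n\cdot\log\big((2n)!\big)=O(n\log^2N).\qquad\square$$

Part (b) shows that the number of algorithms in Theorem 3.4(a) is optimal up to logarithmic factors in the exponent, when $|H|$ is bounded. Part (c) shows that the hard distribution in that theorem cannot be required to be $G$-invariant.

Finally, the change of target from coset equality to coset majority was necessary.

**Proposition 3.15.** *One orthogonally equivariant algorithm learns coset equality with error at most $d/(m+1)$ under every input distribution.*

*Proof.* Predict $+1$ exactly when the test point lies in the linear span of the positive training points. The positive inputs are the Boolean points of a subspace of dimension $d$, so there are no false positives. Among $m+1$ points, at most $d$ are positive and outside the span of the other positive points. Exchangeability gives the bound. □

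The $\Omega(n)$ bound of [1] is thus the best that permutation or orthogonal equivariance can give for coset equality. The quadratic growth in their experiments must come from some further property of the networks or their training.

## 4 Discussion

On Boolean inputs and at constant error, one task can force $\Theta(n\log n)$ samples on all orthogonally equivariant algorithms, and no more. Against a family of algorithms fixed in advance, even an exponentially large one, coset majority forces nearly quadratically many. Orthogonal equivariance alone gives no superquadratic bound for a fixed Boolean target. These conclusions have the following limits.

- The algorithms in Theorems 3.11 and 3.14 are not claimed to be efficient, or to be FCNs trained by gradient descent. They bound what can be deduced from symmetry. Larger gaps based on running time or on specific dynamics remain possible.
- Theorem 3.4 requires orthogonal equivariance, so it does not cover Adam or AdaGrad. Proposition 3.5 covers both.
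- Our upper and lower bounds for unknown distributions differ by logarithmic factors. We also have not determined whether the dependence on $R$ in Theorem 3.11 is sharp when $R$ is superpolynomial.
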